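# The Cost of Replacing Subset Queries by Membership Queries and Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber showed that, on a finite class of languages, a one-shot learner asking $k$ subset queries can be replaced by one that reads a text and asks $2^k-1$ membership queries. We determine how far this can be improved. The optimal number is $2^k-2$ for every $k\ge 3$, and it is $2^k-1$ if the subset learner also reads a text. For classes of at most $n$ languages and $1\le k<n$, the optimal number is $\Theta(\min\{2^k,\,k+\log^2 n\})$. If the subset learner also reads a text, the additive term can grow to order $\log^3 n/\log\log n$, and no further. We give matching upper and lower bounds throughout this range of $k$, with and without text, for arbitrary and for least counterexamples. The lower bounds persist when membership queries return nearest positive examples.

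## 1 Introduction

A learner in Gold's model [Gol67] receives a *text*, an enumeration of the target language in an order it does not control. A learner in Angluin's model [Ang88] chooses questions to put to a teacher. Jain and Kinber [JK07] studied *one-shot* learners, which may use both sources but must stop with a single correct conjecture. They compared *membership* queries with *subset* queries. A subset query asks whether a language of the class is contained in the target, and a negative answer comes with a counterexample.

In general the first type of query cannot replace the second. An infinite class may be learnable with one subset query and not be learnable at all from membership queries and a text [JK07, Theorem 11]. Without a text, even a finite class learnable with one subset query may need as many membership queries as it has languages, less one [JK07, proof of Theorem 33(c)].

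For finite classes with a text, however, there is a simulation: $k$ subset queries can be replaced by $2^k-1$ membership queries [JK07, Theorem 19]. This is the basis of Corollary 35 of that paper, after which the authors ask whether their results on the speedup of subset queries over membership queries can be improved. We know of no later improvement of the simulation, and of no exponential lower bound for it.

We find the optimal simulation. Our results are as follows.

(a) Over all finite classes, the number of membership queries needed is exactly $1$ for $k=1$, $3$ for $k=2$, and $2^k-2$ for $k\ge3$. If the subset learner also reads a text, it is exactly $2^k-1$.

(b) Over classes of at most $n$ languages, where $n\ge4$ and $1\le k<n$, the number needed is given up to absolute constant factors by the following table. Here $\ell=\log n$ and $g=\sum_{j=0}^{k-1}\min\{2^j,\ell^2\}$.

| Counterexamples | Subset learner without text | Subset learner with text |
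|---|---|---|
| arbitrary | $\min\{2^k,\ k+\ell^2\}$ | $k+\min\{g,\ \ell^3/\log\ell\}$ |
| least | $k+\ell^2$ | $k+\min\{k\ell^2,\ \ell^3/\log \ell\}$ |

(c) Nothing changes if the membership learner also receives nearest or bounded nearest positive examples.

Thus the exponential bound can be lowered by at most one query, but exponential gaps occur only on doubly exponentially large classes. On any finite class, subset queries save at most a constant factor and an additive polylogarithmic term over membership queries with a text.

The closest earlier work is [JK07]. From it we take the procedure of climbing along a chain of languages (Lemma 6) and a padding device (Remark 5). For membership queries alone, Moshkov [Mos83] and Hegedüs [Heg95] bounded the query complexity in terms of $\log n$ and the extended teaching dimension, using the halving method. That dimension can be $n-1$ for a class learnable with one subset query, so their bounds do not give ours. Hayashi et al. [HMST98] characterized learnability with polynomially many queries of each of Angluin's types, without texts. Hanneke et al. [HMVZ26] characterized, over finite domains, approximate learning from random positive examples and membership queries. Our main simulation borrows the ideas of halving and of multiplicative weights [LW94].

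Sections 2 and 3 fix the notation and the models. Section 4 proves (a), and Section 5 proves (b). The upper bounds in (b) come from a simulation that provisionally answers 'yes' to subset queries and checks all these answers together. The lower bounds come from a partial order of height $d^2$ with only $2^{O(d)}$ elements, in which one can always step away from any named element.

## 2 Notation and Preliminaries

$N$ is the set of natural numbers, $\mathrm{card}(S)$ is the cardinality of $S$, $\subset$ is proper inclusion, and $\min(\emptyset)=\infty$. Logarithms are to base 2. All constants in asymptotic notation are absolute.

Throughout, $\mathcal L$ is a finite class of recursive subsets of $N$. The member of $\mathcal L$ being learned is the *input language*. A *text* for $L$ is an infinite sequence of numbers and pause symbols in which exactly the elements of $L$ occur. For $V\subseteq\mathcal L$, a set $A$ and a number $x$, put
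$$V[A]=\{L\in V\mid A\subseteq L\},\qquad V_{\neg x}=\{L\in V\mid x\notin L\}.$$

Let $\Delta=\{\min(L-L')\mid L,L'\in\mathcal L,\ L\not\subseteq L'\}$. This is a finite subset of $\bigcup\mathcal L$. Intersecting with $\Delta$ preserves inclusions, non-inclusions and least counterexamples between members of $\mathcal L$. When proving upper bounds we therefore identify each $L\in\mathcal L$ with $L\cap\Delta$.

Suppose the input language is known to lie in $V$. A learner can read the text until, for some $B\in V$, all of $B\cap\Delta$ has appeared. This must happen, since the input language is itself such a $B$. The learner then knows that the input language lies in $V[B]$, a class with a least member. We call this *waiting in $V$*. It costs no queries.

Our simulations depend only on the answers received and on which elements of $\Delta$ have appeared. They are given by finite tables, and so are computable.

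## 3 Definitions for Query Learning

We use the criteria of [JK07]. A deterministic learner must halt with a correct index for each input language in $\mathcal L$.

A subset query names some $H\in\mathcal L$. For input language $L$, the answer is 'yes' if $H\subseteq L$. Otherwise it is 'no' together with an arbitrary element of $H-L$ (type **SubQ**), or with the least one (type **LSubQ**). A membership query (type **MemQ**) asks whether some $x\in\bigcup\mathcal L$ belongs to $L$. In type **NPMemQ**, a negative answer also supplies the element of $L$ nearest to $x$, with ties resolved downwards. In type **BNPMemQ**, it supplies the nearest element below $x$. In both cases the learner is told if there is no such element.

For a type $\mathbf Q$, the criterion $\mathbf Q^k\mathbf{FIN}$ consists of the classes learnable with at most $k$ queries of that type, whatever legal answers are given. In $\mathbf Q^k\mathbf{TxtFIN}$ the learner also reads an arbitrary text for the input language.

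**Definition 1** Let $\mathrm{mem}(\mathcal L)$ be the least $m$ with $\mathcal L\in\mathbf{MemQ}^m\mathbf{TxtFIN}$. For a criterion $\mathbf I$, let $\mu(\mathbf I)$ be the supremum of $\mathrm{mem}(\mathcal L)$ over finite classes $\mathcal L\in\mathbf I$. Let $\mu_n(\mathbf I)$ be the supremum over those with at most $n$ languages.

Theorem 19 of [JK07] thus says that $\mu(\mathbf{SubQ}^k\mathbf{FIN})\le 2^k-1$.

For upper bounds we replace subset learners by a combinatorial measure. A *test* is any subset $A$ of $\Delta$. Its *outcomes* on $V$ are $V[A]$ and the classes $V_{\neg x}$, $x\in A$. Its *least outcomes* on $V$ are $V[A]$ and the classes $\{L\in V\mid \min(A-L)=x\}$, $x\in A$.

**Definition 2** By induction on $k\in N$:

(a) $\mathrm{rank}(V)\le k$ iff either $\mathrm{card}(V)\le1$, or $k\ge1$ and there is a test all of whose outcomes on $V$ have rank at most $k-1$.

(b) $\mathrm{trank}(V)\le k$ iff, for each $B\in V$, either $V[B]=\{B\}$, or $k\ge 1$ and there is a test all of whose outcomes on $V[B]$ have trank at most $k-1$.

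(c) $\mathrm{rank}^*$ and $\mathrm{trank}^*$ are defined in the same way with least outcomes.

By induction, none of these measures increases on passing to a subclass. Hence, if all outcomes of some test on $V$ have trank at most $j$, then $\mathrm{trank}(V)\le j+1$. In particular, $\mathrm{trank}(V)\le\mathrm{rank}(V)$.

**Proposition 3** *If $\mathcal L$ is in $\mathbf{SubQ}^k\mathbf{FIN}$, $\mathbf{SubQ}^k\mathbf{TxtFIN}$, $\mathbf{LSubQ}^k\mathbf{FIN}$ or $\mathbf{LSubQ}^k\mathbf{TxtFIN}$, then its $\mathrm{rank}$, $\mathrm{trank}$, $\mathrm{rank}^*$ or $\mathrm{trank}^*$, respectively, is at most $k$. In the first case, if $\mathrm{card}(\mathcal L)\ge2$, the first test can be taken to be a member of $\mathcal L$.*

Proof. Call a finite computation of the learner *compatible* with $L$ if all data read belong to $L$ and all answers received are legal for $L$.

Consider $\mathbf{SubQ}^k\mathbf{TxtFIN}$. We show by induction on $j$ that $\mathrm{trank}(V)\le j$ whenever some computation with $k-j$ answered queries is compatible with all members of $V$. Given $B\in V$, continue that computation by presenting a text for $B$. The learner eventually makes a conjecture or a query, and up to that moment the computation is compatible with all members of $V[B]$. If it makes a conjecture, then $V[B]=\{B\}$. If it queries $A$, then $j\geq 1$. For each outcome of $A$ on $V[B]$, a single answer is legal for all members of that outcome, so the induction hypothesis applies.

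Without a text, use $V$ in place of $V[B]$. With least counterexamples, use least outcomes. ∎

All our lower bounds use the following adversary argument.

**Proposition 4** *Let $\mathcal P_0,\dots,\mathcal P_m$ be nonempty collections of subclasses of $\mathcal L$, called positions, where each position has a least member under inclusion. Suppose that for each $i<m$ and $V\in\mathcal P_i$:*

*(i) $\mathrm{card}(V)\ge2$;*

*(ii) for each $x\in N$ there is a $V'\in\mathcal P_{i+1}$ with $V'\subseteq V$ whose members all agree on $x$.*

*Then $\mathrm{mem}(\mathcal L)\ge m$.*

Proof. After $i<m$ queries, we keep the computation compatible with all members of some $V\in\mathcal P_i$. Continue it by presenting a text for the least member of $V$. This preserves compatibility, so by (i) the learner cannot make a conjecture. It must therefore query some $x$. Answer according to the class $V'$ from (ii). ∎

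For example, $\{\emptyset,\{1\},\dots,\{k\}\}$ belongs to $\mathbf{SubQ}^k\mathbf{FIN}$ and needs $k$ membership queries. To see this, let $\mathcal P_i$ consist of the classes containing $\emptyset$ and $k-i$ singletons. Hence, for each of the four criteria $\mathbf I$ of Proposition 3,
$$\mu_n(\mathbf I)\ge k\qquad\text{if } k<n. \tag{1}$$

**Remark 5** All our lower bounds are witnessed by classes of finite languages. If no element exceeds $c$, replace each $L$ by $\{2x+1\mid x\in L\}\cup\{0,2,\dots,2c\}$. This preserves the four subset criteria. A negative answer to a membership query can now concern only some $2x+1$ with $x\le c$. Both its nearest and its bounded nearest positive example are $2x$, which reveals nothing. So all our results remain true if $\mathrm{mem}$ is defined with **NPMemQ** or **BNPMemQ**.

## 4 Simulation on Arbitrary Finite Classes

### 4.1 Upper bounds

The first lemma refines the argument of [JK07, Theorem 19]. It allows the subset learner a text, and it saves one query for each step of a chain known to lie below the input language.

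**Lemma 6** *Suppose $\mathrm{trank}(V)\le k$, and $B_0\subset\dots\subset B_d$ are members of $V$. Then $d\le2^k-1$. Moreover, an input language known to lie in $V[B_d]$ can be identified from a text and $2^k-1-d$ membership queries.*

Proof. We use induction on $k$. Put $W=V[B_0]$. The claim is trivial if $W=\{B_0\}$, which covers $k=0$. Otherwise let $A$ be a test whose outcomes on $W$ have trank at most $k-1$.

Consider any chain in $W$. Its members that include $A$ lie in $W[A]$. The others lie in $W_{\neg x}$, where $x\in A$ is missing from the largest of them. By induction, each of these two parts has at most $2^{k-1}$ members. This proves $d\le 2^k-1$.

The learner extends the given chain by the following procedure.

*Climb.* While the last member $B$ of the chain does not include $A$, query some $x\in A-B$. If the answer is 'no', stop. If it is 'yes', wait in $W[B\cup\{x\}]$ and append the language found to the chain.

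Let $B_e$ be the last member of the chain when Climb ends.

*Case 1:* Climb ends with 'no' for $x$. It has used $e-d+1$ queries. The whole chain and the input language lie in $W_{\neg x}$, so $2^{k-1}-1-e$ further queries suffice. The total is at most $2^{k-1}-d$.

*Case 2:* Climb ends with $A\subseteq B_e$. It has used $e-d$ queries. Let $c\le2^{k-1}$ be the number of members of the chain that do not include $A$. Apply the induction hypothesis to the chain $B_c\subset\dots\subset B_e$ in $W[A]$. The total is at most
$$(e-d)+2^{k-1}-1-(e-c)\le2^k-1-d.\qquad ∎$$

A subset learner without a text always starts by querying the same member of the class. This lets us save one more query.

**Lemma 7** *If $k\ge3$ and $\mathcal L\in\mathbf{SubQ}^k\mathbf{FIN}$ is finite, then $\mathrm{mem}(\mathcal L)\le2^k-2$.*

Proof. Assume $\mathrm{card}(\mathcal L)\ge 2$. Take $A\in\mathcal L$ whose outcomes on $\mathcal L$ have rank at most $k-1$, and put $U=\mathcal L[A]$. Wait in $\mathcal L$, obtaining $B_0$. If $U=\{A\}$, then Climb with $W=\mathcal L$, followed if necessary by Case 1 above, uses at most $2^{k-1}$ queries.

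Otherwise take a test $A'$ whose outcomes on $U$ have smaller rank than $U$. Since $U[A']\ne U$, there is a $y\in A'-A$, and $\mathrm{rank}(U_{\neg y})\le k-2$. If $B_0\subseteq A$, the learner queries $y$.

*Case 1:* $B_0\not\subseteq A$, or the answer for $y$ is 'yes'. In the latter event, wait in $\mathcal L[B_0\cup\{y\}]$ and append the result as $B_1$. In both events the chain now ends in a language not contained in $A$, and one query has been used for each step of the chain. Run Climb with $W=\mathcal L$.

If Climb ends with 'no', the total cost of learning is at most $2^{k-1}$, as in Lemma 6. Otherwise it ends at some $B_e$ with $A\subset B_e$, after $e$ queries in all. Either $e\le1$ or $A\not\subseteq B_{e-1}$, so $e\le2^{k-1}$. Lemma 6, applied to the chain $A\subset B_e$ in $U$, finishes with $2^{k-1}-2$ further queries.

*Case 2:* The answer for $y$ is 'no'. Run Climb from $B_0$ with $W=\mathcal L_{\neg y}$. If it ends with 'no', the total cost is at most $1+2^{k-1}$. Otherwise, after at most $1+2^{k-1}$ queries in all, the input language is known to lie in $U_{\neg y}$. Lemma 6 finishes with $2^{k-2}-1$ further queries. Either total is at most $3\cdot2^{k-2}$, which is at most $2^k-2$ for $k\geq 3$. ∎

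### 4.2 Lower bounds

Our examples are built from partial orders of the following kind.

**Definition 8** A *ladder of height $h$* is a finite partial order $(P,\preceq)$, partitioned into levels $P_0,\dots,P_h$, such that:

(i) $P_0$ consists of a least element of $P$, the *root*;

(ii) $u\prec v$ implies $\mathrm{lev}(u)<\mathrm{lev}(v)$, where $\mathrm{lev}$ denotes the level;

(iii) for all $u,v\in P$ with $\mathrm{lev}(u)<h$, there is a $u'\succ u$ with $\mathrm{lev}(u')=\mathrm{lev}(u)+1$ and $u'\not\preceq v$.

The complete binary tree of height $h$ is a ladder, since at most one child of $u$ is an ancestor of $v$. (Here and below, a node counts as its own ancestor.)

Given a ladder $P$, code its elements by numbers so that lower levels receive smaller numbers. Let $Z=\{z_0,\dots,z_h\}$ consist of further numbers. For $u\in P$ and $j\le h$, define
$$L_u=Z\cup\{v\in P\mid u\not\preceq v\},\qquad E=Z\cup P,\qquad H_j=(Z-\{z_j\})\cup P_0\cup\dots\cup P_j.$$
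Let $\mathcal L(P)$ consist of all these languages. We call $E$ and the $L_u$ the *main* languages. We give $L_u$ the level of $u$, and $E$ the level $h+1$. The following facts are immediate.

(F1) $L_{\mathrm{root}}=Z$, and $u\prec v$ implies $L_u\subset L_v\subset E$.

(F2) A main language includes $H_j$ iff its level exceeds $j$. If $\mathrm{lev}(u)\le j$, then $\min(H_j-L_u)=\min(E-L_u)=u$. If $\mathrm{lev}(u)=j$, then $H_j-L_u=\{u\}$.

(F3) $Z-H_j=\{z_j\}$, and $H_i\not\subseteq H_j$ for $i\ne j$.

By (F2), the level of a main language can be found by binary search with the queries $H_j$. If that level is $j\le h$, the search has received a counterexample to $H_j$, and this counterexample identifies the language.

**Lemma 9** *Let $P$ be a ladder of height $h$, and let $b=\lceil\log(h+2)\rceil$.*

*(a) Every finite class $\mathcal L$ containing the main languages has $\mathrm{mem}(\mathcal L)\ge h+1$.*

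*(b) $\mathcal L(P)\in\mathbf{SubQ}^{b+1}\mathbf{FIN}\cap\mathbf{SubQ}^{b}\mathbf{TxtFIN}$.*

*(c) The class of main languages is in $\mathbf{LSubQ}^1\mathbf{FIN}$.*

Proof. (a) Put $V_u=\{L_v\mid v\succeq u\}\cup\{E\}$. Apply Proposition 4 with $\mathcal P_i=\{V_u\mid u\in P_i\}$ for $i\le h$, and $\mathcal P_{h+1}=\{\{E\}\}$. All main languages agree on every $x\notin P$. If $x\in P$ and $\mathrm{lev}(u)<h$, take $u'$ from Definition 8(iii) with $u'\not\preceq x$. Then every member of $V_{u'}$ contains $x$. From level $h$, move to $\{E\}$.

(b) Without a text, query $Z$. A counterexample $z_j$ identifies $H_j$. After 'yes', the input language is main, and binary search finishes with $b$ queries.

With a text, first wait in $\mathcal L(P)$. If the language found is main, so is the input language, and binary search applies. If it is $H_j$, the input language is $H_j$ or a main language of level greater than $j$. Assign level $j$ to $H_j$ and search among the levels $j,\dots,h+1$, using $Z$ in place of $H_j$ to ask whether the level exceeds $j$. This is correct by (F2) and (F3).

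(c) Query $E$ and use (F2). ∎

We can now give the exact cost of the simulation.

**Theorem 10** *(a) For $k\ge1$, $\mu(\mathbf{SubQ}^k\mathbf{TxtFIN})=2^k-1$.*

*(b) $\mu(\mathbf{SubQ}^k\mathbf{FIN})$ equals $2^k-1$ for $k\in\{1,2\}$, and $2^k-2$ for $k\ge3$.*

Proof. The upper bounds follow from Proposition 3, Lemma 6 (after waiting in $\mathcal L$) and Lemma 7. For the lower bound in (a), apply Lemma 9 to the binary tree of height $2^k-2$. It remains to prove the lower bounds in (b).

For $k=1$, use (1).

For $k=2$, let $\mathcal L=\{\emptyset,\{1\},\{2\},\{1,2\},\{1,2,3\}\}$. Every answer to the subset query $\{1,2\}$ leaves two comparable candidates, so $\mathcal L\in\mathbf{SubQ}^2\mathbf{FIN}$. Let $\mathcal P_0=\{\mathcal L\}$ and $\mathcal P_1=\{\mathcal L[\{1\}],\mathcal L[\{2\}],\mathcal L_{\neg3}\}$. Let $\mathcal P_2$ consist of all two-member chains, and $\mathcal P_3$ of all one-member subclasses. Proposition 4 gives $\mathrm{mem}(\mathcal L)\ge3$.

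For $k\ge3$, let $P$ be the binary tree of height $h=2^k-3$. Put $a=2^{k-1}-1$ and $A=Z\cup P_a$. Let $\mathcal L$ consist of the main languages, the $H_j$ with $a\le j\le h$, and $A$. By Lemma 9(a), $\mathrm{mem}(\mathcal L)\ge2^k-2$. The subset learner first queries $A$.

— If the counterexample is $z_j$, the input language is $H_j$.

— If the counterexample is $v\in P_a$, the input language is $L_u$ for an ancestor $u$ of $v$. These $2^{k-1}$ languages form a chain. Binary search with members of the chain as queries takes $k-1$ queries.

— If the answer is 'yes', the input language is $A$ or a main language of level greater than $a$. No $H_j$ is contained in $A$, since $A$ omits the root. Assign level $a$ to $A$. Binary search among the $2^{k-1}$ levels $a,\dots,h+1$ takes $k-1$ queries.

Hence $\mathcal L\in\mathbf{SubQ}^k\mathbf{FIN}$. ∎

Corollary 35 of [JK07] gives the bound $2^k-1$ for classes in $\mathbf{SubQ}^k\mathbf{FIN}$ that also lie in $\mathbf{MemQ}^m\mathbf{FIN}$, $\mathbf{NPMemQ}^m\mathbf{FIN}$ or $\mathbf{BNPMemQ}^m\mathbf{FIN}$. It is shown there that such classes are finite. Conversely, each finite class lies in all three of these criteria for large $m$. So Theorem 10(b) gives the best bound independent of $m$ in all three parts of that corollary.

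## 5 Complexity Speedup on Classes of Bounded Size

In this section $n\ge4$ bounds the number of languages, and $\ell=\log n$.

### 5.1 Simulating a tree of tests

A *test tree* is a finite rooted tree in which each inner node carries a test $A$. Such a node has one outgoing edge labelled 'yes' and one edge for each $x\in A$. A 'yes' step is *correct* for $L$ if $A\subseteq L$. A step labelled $x$ is correct for $L$ if $x\notin L$. A path is correct for $L$ if all its steps are.

The next lemma shows that a whole path can be found at an overhead of $O(\ell^2)$ queries, paid only once.

**Lemma 11** *Suppose a test tree is given, and the input language is known to lie in a class of at most $n$ languages. Using a text, a learner can find a path from the root to a leaf that is correct for the input language. It asks at most $21D+33\ell^2$ membership queries, where $D$ is the length of the path found.*

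Proof. Put $s=\lceil4\ell\rceil$ and $\theta=1-2/s$. Then $n(3/4)^s\le1$ and $\theta^s\ge1/16$.

The learner maintains a class $V$ containing the input language, and a path $\pi$ from the root to a leaf. Every step of $\pi$ not labelled 'yes' will be correct for all members of $V$. Initially $V$ is the given class and $\pi$ takes only 'yes' steps.

Number the steps of $\pi$ from 1, and let $A_j$ be the test at step $j$. For $L\in V$, let $p(L)$ be the first step that is incorrect for $L$, or $\infty$ if there is none. Define
$$w(L)=\theta^{p(L)},\qquad w(U)=\sum_{L\in U}w(L),\qquad \Phi=\sum_{B\in V}w(V[B])^s,$$
where $\theta^\infty=0$. Removing languages from $V$ does not increase $\Phi$. The learner repeats the following round.

1. Wait in $V$, and replace $V$ by the resulting class, which has a least member. If $w(V)=0$, output $\pi$ and stop.

2. Choose a finite $i$ such that the languages with $p(L)\le i$ have total weight at least $w(V)/2$, and so do those with $p(L)\ge i$.

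3. Among the $C\in V$ with $p(C)\le i$, choose one maximizing
$$S(C)=\sum_{B\in V,\ B\subseteq C}w(V[B])^s.$$
Let $j=p(C)$. Step $j$ is a 'yes' step, so there is an $x\in A_j-C$. Query $x$.

4. If the answer is 'yes', replace $V$ by $V[\{x\}]$. If it is 'no', replace $V$ by $V_{\neg x}$ and change $\pi$: keep its first $j-1$ steps, take the edge $x$ at step $j$, and then take 'yes' steps down to a leaf.

The invariant is preserved. If the learner stops, then $\pi$ is correct for every member of $V$, and so for the input language.

*Claim.* Each query reduces $\Phi$ to at most $7\Phi/8$.

Call $B\in V$ *heavy* if $w(V[B])\ge\frac34w(V)$. The other languages contribute at most $n(3/4)^sw(V)^s\le w(V)^s$ to $\Phi$. The least member of $V$ is heavy and contributes $w(V)^s$. Hence the heavy languages contribute at least $\Phi/2$. Also, by step 2, for every heavy $B$,
$$w(\{L\in V[B]\mid p(L)\le i\})\ge \frac{w(V)}4,\qquad w(\{L\in V[B]\mid p(L)\ge i\})\ge \frac{w(V)}4. \tag{2}$$

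Suppose the answer is 'yes'. Exchanging the order of summation and using the first inequality in (2) gives
$$\sum_{L\in V,\ p(L)\le i}w(L)S(L)=\sum_{B\in V}w(V[B])^s\cdot w(\{L\in V[B]\mid p(L)\le i\})\ge\frac\Phi2\cdot\frac{w(V)}4 .$$
Therefore $S(C)\ge\Phi/8$. Every $B\subseteq C$ omits $x$ and is removed from $V$. So $\Phi$ falls by at least $\Phi/8$.

Suppose the answer is 'no'. A surviving language $L$ omits $x\in A_j$, so it had $p(L)\le j\le i$. If $p(L)<j$, its weight is unchanged. If $p(L)=j$, the first $j$ steps of the new path are correct for $L$, so its weight is multiplied by at most $\theta$. Thus no weight increases, and every language that had $p(L)\ge i$ is either removed or loses at least a fraction $2/s$ of its weight.

By the second inequality in (2), for each heavy $B$ the quantity $w(V[B])$ loses at least a fraction $1/(2s)$. The term of $B$ in $\Phi$ therefore disappears or is multiplied by at most $(1-\frac1{2s})^s<\frac34$. Again $\Phi$ falls by at least $\Phi/8$. This proves the claim.

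Initially $\Phi\le n^{s+1}$. Whenever a query is asked, $\Phi\ge w(C)^s\ge16^{-j}$. Since $j$ is bounded by the height of the tree, the learner stops. Suppose it asks $m\ge1$ queries. The value of $j$ at the last query is at most $D$, whichever answer is given. Hence
$$16^{-D}\le(7/8)^{m-1}n^{s+1}.$$
As $1/\log(8/7)<5.2$, we get $m\le1+5.2\,(4D+(4\ell+2)\ell)\le21D+33\ell^2$. ∎

### 5.2 Small ladders

A binary tree with at most $n$ nodes has height at most $\ell$. To match Lemma 11 we need ladders with at most $n$ elements and height of order $\ell^2$.

**Lemma 12** *For $d\ge1$ and $h\le d^2$, there is a ladder of height $h$ with at most $2^{22d}$ elements.*

Proof. The first $h+1$ levels of a ladder form a ladder, so assume $h=d^2$. Take an ordered forest of $2d$ complete 4-ary trees of height $d$. For a set $X$ of nodes, let $\mathrm{span}(X)$ be the set of their ancestors.

Let $P$ consist of the sets $X$ of nodes of a common depth $j$ such that $\mathrm{card}(\mathrm{span}(X))\le5d$, and either

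— $j<d$ and $d<\mathrm{card}(X)\le2d$, or

— $j=d$ and $\mathrm{card}(X)=2d$.

Put $\mathrm{lev}(X)=jd+2d-\mathrm{card}(X)$, which lies between $0$ and $d^2$. Let $X\prec Y$ iff $\mathrm{lev}(X)<\mathrm{lev}(Y)$ and every node of $Y$ has an ancestor in $X$. This is a partial order satisfying (i) and (ii) of Definition 8. Its root is the set of the $2d$ roots of the forest.

To check (iii), let $X,Y\in P$, where $X$ has depth $j<d$. Choose a leaf $f$ that has an ancestor in $Y$. Delete from $X$ the ancestor of $f$, or an arbitrary node if $X$ contains no ancestor of $f$. If more than $d$ nodes remain, let $X'$ be the remaining set.

Otherwise exactly $d$ nodes remain. Their $4d$ children have a span of size at most $9d$. Divide these children into the leftmost $2d$ and the rightmost $2d$. A node lying in the spans of both halves is a proper ancestor of the last node of the left half, so there are at most $j+1\le d$ such nodes. The sizes of the two spans therefore sum to at most $10d$. Let $X'$ be a half whose span has size at most $5d$.

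In both cases $X'\in P$, $X\prec X'$ and $\mathrm{lev}(X')=\mathrm{lev}(X)+1$. Since $f$ has an ancestor in $Y$ but none in $X'$, we have $X'\not\preceq Y$.

Finally, $X$ is the deepest layer of its span. The span is described by $2d$ bits saying which roots it contains, followed, for each of its nodes in breadth-first order, by four bits saying which children it contains. Padded with zeros, this description has $22d$ bits. Hence $\mathrm{card}(P)\le2^{22d}$. ∎

### 5.3 Subset learners without text

The two lemmas give matching bounds for the criterion considered in [JK07, Theorem 19].

**Theorem 13** *For $n\ge4$ and $1\le k<n$,*
$$\mu_n(\mathbf{SubQ}^k\mathbf{FIN})=\Theta(\min\{2^k,\ k+\ell^2\}).$$

Proof. A class of rank at most $k$ has a test tree of height at most $k$ in which each path from the root to a leaf is correct for at most one language. So Lemma 11 gives the upper bound $21k+33\ell^2$. Theorem 10 gives the upper bound $2^k$.

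For the lower bound, (1) suffices if $k\le2$ or $\ell<100$. Otherwise let $d=\lfloor\ell/100\rfloor$ and $h=\min\{2^{k-1}-2,\,d^2\}$, and take $P$ from Lemma 12. The class $\mathcal L(P)$ has at most $3\,\mathrm{card}(P)\le n$ languages. By Lemma 9, it lies in $\mathbf{SubQ}^k\mathbf{FIN}$ and needs at least $h+1=\Omega(\min\{2^k,\ell^2\})$ membership queries. Together with (1), this proves the theorem. ∎

Taking $h=2^{k-1}-2$ in Lemmas 9 and 12, and comparing with the bound $21k+33\ell^2$, shows how large a class with an exponential gap has to be.

**Corollary 14** *As $k\to\infty$, the smallest class $\mathcal L\in\mathbf{SubQ}^k\mathbf{FIN}$ with $\mathrm{mem}(\mathcal L)\ge2^{k-1}-1$ has $2^{\Theta(2^{k/2})}$ languages.*

### 5.4 Subset learners with text

In Theorem 10, giving the subset learner a text changed the cost by at most one query. For classes of bounded size it matters much more. The text can lead the subset learner through many ladders, and the membership learner must then climb each of them.

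**Lemma 15** *Let $P$ be a ladder of height $h\ge1$, and let $q\ge1$. There is a class $\mathcal L$ of at most $2(h+1)^q\,\mathrm{card}(P)$ finite languages such that $\mathrm{mem}(\mathcal L)\ge qh$ and*
$$\mathcal L\in\mathbf{SubQ}^{2q+\lceil\log(h+1)\rceil}\mathbf{TxtFIN}\cap\mathbf{LSubQ}^{2q}\mathbf{TxtFIN}.$$

Proof. For each word $\alpha$ over $\{0,\dots,h\}$ of length less than $q$, take an order-preserving copy of $Z\cup P$. Make these copies pairwise disjoint, and write $K^\alpha$ for the copy of a set $K$. For $K\in\mathcal L(P)-\{E\}$, define
$$K(\alpha)=K^\alpha\cup\bigcup\{E^\beta\mid\beta\text{ is a proper prefix of }\alpha\}.$$
We say that $K(\alpha)$ *sits at* $\alpha$. Let $\mathcal L$ consist of all these languages. There are at most $(h+1)^q$ words and at most $2\,\mathrm{card}(P)$ choices of $K$, which gives the size bound.

A language sitting at a proper extension of $\alpha$ includes every language sitting at $\alpha$. Conversely, a language including one that sits at $\alpha$ must sit at $\alpha$ or at an extension of $\alpha$.

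The subset learner waits in $\mathcal L$ and finds a language sitting at some $\alpha$. It queries $Z(\alpha)$. A counterexample is the copy of some $z_j$ and identifies $H_j(\alpha)$. After 'yes', it queries $H_h(\alpha)$.

— If the answer is 'no', the input language is some $L_u(\alpha)$. A least counterexample identifies $u$ at once. With arbitrary counterexamples, binary search among the levels $0,\dots,h$ identifies $u$ with $\lceil\log(h+1)\rceil$ further queries.

— If the answer is 'yes', the input language sits at a proper extension of $\alpha$. The learner waits in the class of such languages and repeats.

There are at most $q$ rounds, which gives the stated numbers of subset queries.

For the lower bound we use Proposition 4. For $u\in P$ and $J\subseteq\{0,\dots,h\}$, let $V(\alpha,u,J)$ consist of the $L_v(\alpha)$ with $v\succeq u$, together with all languages sitting at words that begin with $\alpha c$ for some $c\in J$. Its least member is $L_u(\alpha)$. For $r<q$ and $i<h$, let $\mathcal P_{rh+i}$ consist of the classes $V(\alpha,u,J)$ with $\alpha$ of length $r$, $u\in P_i$ and $\mathrm{card}(J)\ge h+1-i$. Each of these has at least two members. Let $\mathcal P_{qh}$ consist of all one-member subclasses.

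Given $V(\alpha,u,J)\in\mathcal P_{rh+i}$ and a number $x$, choose $u'\succ u$ of level $i+1$ and a set $J'$ as follows.

— If $x$ is the copy at $\alpha$ of some $v\in P$, take $u'\not\preceq v$ and $J'=J$.

— If $x$ lies in the copy at a word beginning with $\alpha c$, take any $u'$ and $J'=J-\{c\}$.

— Otherwise, take any $u'$ and $J'=J$.

In each case $V(\alpha,u',J')\subseteq V(\alpha,u,J)$, and its members agree on $x$. If $i+1<h$, it is the next position. If $i+1=h$ and $r<q-1$, pick some $c\in J'$, which is nonempty, and pass to the subclass $V(\alpha c,\mathrm{root},\{0,\dots,h\})$. If $i+1=h$ and $r=q-1$, pass to $\{L_{u'}(\alpha)\}$. ∎

This construction is optimal up to a constant factor.

**Theorem 16** *For $n\ge4$ and $1\le k<n$, with $g=\sum_{j=0}^{k-1}\min\{2^j,\ell^2\}$,*
$$\mu_n(\mathbf{SubQ}^k\mathbf{TxtFIN})=\Theta\big(k+\min\{g,\ \ell^3/\log\ell\}\big).$$

Proof. Put $\kappa=\min\{k,\lfloor2\log\ell\rfloor+1\}$, so that $g=2^\kappa-1+(k-\kappa)\ell^2$. For the two upper bounds we assume only that $\mathrm{trank}(\mathcal L)\le k$ and $\mathrm{card}(\mathcal L)\le n$.

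*The bound $O(g)$.* Wait in the current class, and stop if only one candidate remains. Otherwise take the test supplied by Definition 2(b). By Lemma 11, applied to a tree of height one, $O(\ell^2)$ queries find an outcome containing the input language. This lowers the trank. After at most $k-\kappa$ repetitions, Lemma 6 finishes with $2^\kappa-1$ queries.

*The bound $O(k+\ell^3/\log\ell)$.* Call a class $U$ *scattered* if $\mathrm{card}(U)\le1$, or if $\mathrm{card}(U[B])<\mathrm{card}(U)/\ell$ for every $B\in U$.

The learner works in stages. At the start of a stage it knows a class $V$ containing the input language. It builds a test tree whose nodes are labelled by classes. The root is labelled $V$, and the children of a node are labelled by the outcomes of its test. Starting at the root, a node labelled $U$ is *expanded* as follows.

1. If $U$ is scattered, the node is a leaf.

2. Otherwise its test is some $B\in U$ with $\mathrm{card}(U[B])\ge\mathrm{card}(U)/\ell$. Each child $U_{\neg x}$ is disjoint from $U[B]$, so it has at most $(1-1/\ell)\,\mathrm{card}(U)$ members. These children are expanded.

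3. The child $U[B]$ is a leaf if $U[B]=\{B\}$. Otherwise it receives a test whose outcomes on $U[B]$ have smaller trank than $U$, and its children are expanded.

The tree is finite, since the size or the trank drops between successive expansions. By Lemma 11, the learner finds a leaf whose label $U$ contains the input language. If $\mathrm{card}(U)=1$, it stops. Otherwise it waits in $U$ and starts the next stage with a class of fewer than $\mathrm{card}(U)/\ell$ members. Hence there are at most $1+\ell/\log\ell$ stages.

Consider the paths found in all the stages together. Their labels form a decreasing sequence of nonempty classes. At most $\ell\ln n\le\ell^2$ steps lead to a child $U_{\neg x}$ as in item 2. At most $k$ steps use a test from item 3, since each lowers the trank. Every other step leads to a child $U[B]$, and so either precedes a step of the latter kind or ends the learning. The total length is thus at most $\ell^2+2k+1$. By Lemma 11, the number of queries is at most
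$$21(\ell^2+2k+1)+33\ell^2(1+\ell/\log\ell)=O(k+\ell^3/\log\ell).$$

*The lower bound.* By (1), we may assume $\ell\ge100$ and need only prove the bound $\Omega(\min\{g,\ell^3/\log\ell\})$. If $k<2\log\ell+2$, then $g<2^k<4\ell^2$, and Theorem 13 suffices.

Otherwise $g\le2(k-2\log\ell)\ell^2$. Take the ladder of Lemma 12 with $d=\lfloor\ell/100\rfloor$ and $h=d^2$. Apply Lemma 15 with
$$q=\left\lfloor\min\left\{\frac{k-2\log\ell}{2},\ \frac{\ell}{4\log\ell}\right\}\right\rfloor\ge1.$$
Since $\lceil\log(h+1)\rceil\le2\log\ell$, the resulting class lies in $\mathbf{SubQ}^k\mathbf{TxtFIN}$. It has at most $2\,\ell^{2q}\,2^{0.22\ell}\le 2^{0.72\ell+1}\le n$ languages. It needs at least $qh=\Omega(\min\{g,\ell^3/\log\ell\})$ membership queries. ∎

### 5.5 Least counterexamples

Least counterexamples can be reduced to arbitrary ones by splitting at a median.

**Lemma 17** *For nonempty $V$,*
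$$\mathrm{rank}(V)\le2\,\mathrm{rank}^*(V)+2\lfloor\log\mathrm{card}(V)\rfloor,\qquad \mathrm{trank}(V)\le2\,\mathrm{trank}^*(V)+2\lfloor\log\mathrm{card}(V)\rfloor.$$

Proof. We prove the second inequality by induction on its right side $t$. The first is proved in the same way, with $U=V$.

Let $B\in V$ be such that $U=V[B]\ne\{B\}$. Take a test $A$ whose least outcomes on $U$ have smaller $\mathrm{trank}^*$ than $V$. Let $x$, possibly $\infty$, be a median of the values $\min(A-L)$, $L\in U$. Divide $U$ into $U_<$, $U_=$ and $U_>$ according to how this value compares with $x$.

The classes $U_<$ and $U_>$ have at most $\mathrm{card}(U)/2$ members each, and $U_=$ is a least outcome of $A$. By induction, all three have trank at most $t-2$.

Now apply the test $\{y\in A\mid y<x\}$ to $U$. Its negative outcomes are subclasses of $U_<$, and its positive outcome is $U_=\cup U_>$. If $x=\infty$, this class is $U_=$. Otherwise the test $\{x\}$ splits it into $U_=$ and $U_>$. In either case its trank is at most $t-1$. Hence $\mathrm{trank}(V)\le t$. ∎

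Our last theorem completes the table of Section 1. In particular, a single query with a least counterexample can already require order $\ell^2$ membership queries.

**Theorem 18** *For $n\ge4$ and $1\le k<n$:*

*(a) $\mu_n(\mathbf{LSubQ}^k\mathbf{FIN})=\Theta(k+\ell^2)$.*

*(b) $\mu_n(\mathbf{LSubQ}^k\mathbf{TxtFIN})=\Theta\big(k+\min\{k\ell^2,\ \ell^3/\log\ell\}\big)$.*

Proof. In (a), the class has rank at most $2k+2\ell$ by Lemma 17, so Lemma 11 gives the upper bound.

In (b), the class has trank at most $2k+2\ell$, so the proof of Theorem 16 gives $O(k+\ell^3/\log\ell)$. For the bound $O(k\ell^2)$, note that for any test $A$ the quantity $\min(A-L)$ takes at most $n$ values. Binary search with tests of the form $\{y\in A\mid y<x\}$ determines it by a test tree of height at most $\lceil\ell\rceil$. Thus waiting, followed by $O(\ell^2)$ queries from Lemma 11, lowers $\mathrm{trank}^*$. After at most $k$ repetitions, waiting identifies the input language.

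For the lower bounds, we may assume $\ell\ge100$, and (1) accounts for the term $k$. Take the ladder of Lemma 12 with $d=\lfloor\ell/100\rfloor$ and $h=d^2$. By Lemma 9(a) and (c), its main languages give the bound $\Omega(\ell^2)$. This proves (a), and also (b) for $k=1$. For $k\ge2$, apply Lemma 15 with $q=\lfloor\min\{k/2,\ \ell/(4\log\ell)\}\rfloor$. As in Theorem 16, the class has at most $n$ languages. It needs at least $qh=\Omega(\min\{k\ell^2,\ell^3/\log\ell\})$ membership queries. ∎

## 6 Conclusion

We have determined the cost of replacing subset queries by membership queries and a text on finite classes. For arbitrary counterexamples, the cost as a function of $k$ alone is now known exactly, and the bound of Jain and Kinber is off by at most one. As a function of $k$ and the number of languages, it is known up to constant factors for all four criteria considered. A text in the hands of the subset learner adds at most one query to the first measure. In the second, it raises the largest possible overhead from order $\log^2n$ to order $\log^3n/\log\log n$.

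We have not treated subset learners that receive nearest positive examples. Nor have we settled the finer question, raised in Section 7.4 of [JK07], of the pairs $(k,m)$ for which some class lies in $\mathbf{SubQ}^k\mathbf{FIN}\cap\mathbf{MemQ}^{m+1}\mathbf{FIN}$ but not in $\mathbf{MemQ}^m\mathbf{TxtFIN}$. For $k\ge3$, Theorem 10 shows that $m\le2^k-3$ is necessary. It would be interesting to know whether this condition is also sufficient.
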